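# The Integrality Gap of Score-Independent Relaxations for Learning Bayesian Networks of Fixed Tree-width

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programs for learning Bayesian networks of tree-width at most $k$ use linear relaxations to bound the optimal score. We determine how good these bounds can be when $k\ge2$ is fixed, the constraints do not depend on the scores, and scores are measured from the empty network. Consider relaxations on $n$ nodes that link $D$ auxiliary variables to the parent set variables by $M\ge n$ inequalities. For $1\le s\le n^k$, the smallest worst-case integrality gap subject to $(D+1)\log_n M\le s$ is
$$\Theta\big((n^k/s)^{(k-1)/k^2}\big).$$
The lower bound holds even if all acyclicity constraints, and arbitrary convex constraints on the auxiliary variables, are free. We also show that $\Theta(n^k)$ auxiliary variables are necessary and sufficient for a polynomial-size linear program to have a bounded gap. Finally, for $k\ge3$, the program of Parviainen, Farahani and Lagergren can need exponentially many branchings on variables to certify any constant factor.

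## 1 INTRODUCTION

A *Bayesian network* describes a probability distribution by means of a directed acyclic graph (DAG). The cost of exact inference is governed by the *tree-width* of this graph. It is therefore natural to learn from data the best-scoring network of tree-width at most $k$. This problem is NP-hard for every fixed $k\ge2$ (Korhonen and Parviainen, 2013).

Parviainen et al. (2014) solve it with an integer linear program (ILP). One group of variables selects the parent sets. A second group, with one variable for each ordered pair of nodes, describes an auxiliary graph that must contain the moralized network. An attraction of the method is that it can be stopped at any time with an upper bound on the optimum. The authors report, however, that the bound can stall, and they ask whether other formulations of tree-width would be easier to solve. Nie et al. (2014) independently gave a polynomial-size program, again with $O(n^2)$ auxiliary variables for $n$ nodes. Berg et al. (2014) gave an encoding in maximum satisfiability.

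Without the tree-width bound, the underlying polytope has been studied in detail (Cussens, 2011; Cussens et al., 2017). With the bound, we know of no earlier analysis of the gap between the relaxations and the optimum. The closest positive result is due to Karger and Srebro (2001), who round a linear program to approximate the best Markov network of fixed tree-width within a constant factor. For other problems, lower bounds are known for integer programs without auxiliary variables (Kaibel and Weltge, 2015) and for approximate linear programs with any number of them (Braun et al., 2015). Closest in method, Conforti et al. (2020) bound the number of auxiliary variables needed for the convex hull of two polytopes by counting the facets of a projection.

We determine how much a change of formulation can improve the relaxation. Throughout, $k$ is fixed, the constraints are chosen before the scores, and the *gap* is the worst ratio between the relaxed and the true gain in score over the empty network. We allow all inequalities valid for DAGs, any convex constraints on $D$ auxiliary variables, and $M\ge n$ further linear inequalities. Subject to $(D+1)\log_nM\le s\le n^k$, the best possible gap is of order $(n^k/s)^{(k-1)/k^2}$ (Theorems 1 and 3).

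For $k\ge3$, it follows that $O(n^2)$ auxiliary variables and polynomially many further inequalities leave a gap of $\Omega(n^{(k-1)(k-2)/k^2})$. This covers both programs above. It would remain true even with a perfect description of the convex hull of the auxiliary graphs. At polynomial size, a bounded gap requires $\Omega(n^k)$ auxiliary variables, and a program with variables for cliques achieves it with $O(n^k)$ (Theorem 2).

For the program of Parviainen et al. and $k\ge3$, we also give explicit scores on which branching on variables needs $2^{\Omega(n)}$ subproblems to certify any constant factor (Theorem 4). This holds even with all cuts for the auxiliary graph and all cuts for acyclicity.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 constructs the matching programs. Section 5 treats branching and shows that our hard scores arise from data. Section 6 discusses what remains open.

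## 2 PRELIMINARIES

We fix $k\ge2$ and a set $N$ of $n\ge k+1$ nodes. All constants, including those in asymptotic notation, depend only on $k$. We write $t_+=\max(t,0)$.

### 2.1 Bayesian Networks

A *family* is a pair $(S,v)$ with $v\in N$, $S\subseteq N\setminus\{v\}$ and $1\le|S|\le k$. There are at most $n^{k+1}$ families. A *network* is a DAG on $N$ in which every node has at most $k$ parents. We identify it with the vector $z$ in which $z_{Sv}=1$ if $S$ is the parent set of $v$, and $z_{Sv}=0$ otherwise.

Given local scores $f(v,S)$, put $w_{Sv}=f(v,S)-f(v,\emptyset)$. The *gain* $w\cdot z$ is the score of the network minus the score of the empty network.

Let $P_{\rm dag}$ be the convex hull of all networks. It is contained in
$$\Delta=\Big\{z\ge0:\ \sum_S z_{Sv}\le1\text{ for all }v\in N\Big\}.$$
The *mass* $|z|$ of a nonnegative vector is the sum of its entries. Points of $\Delta$ have mass at most $n$.

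### 2.2 Tree-width

The *moralized graph* of a network is the union of the cliques $S\cup\{v\}$ over its families. We call the network *feasible* if this graph has tree-width at most $k$, that is, if it has a tree decomposition with bags of size at most $k+1$. We use two standard facts.

**(T1)** A graph of tree-width at most $k$ has an elimination order in which each vertex has at most $k$ later neighbors. Hence any $h$ vertices contain at most $kh$ cliques of size $k$.

**(T2)** If several graphs of tree-width at most $k$ contain a common clique, possibly empty, and are otherwise disjoint, then their union has tree-width at most $k$.

Let $P$ be the convex hull of the feasible networks. It contains $0$ and all unit vectors. Emptying a parent set preserves feasibility, so $P$ is *down-closed*: if $0\le z'\le z$ and $z\in P$, then $z'\in P$. In particular, a vector $z\ge0$ lies in the scaled polytope $gP$ whenever some random feasible network contains each family $(S,v)$ with probability at least $z_{Sv}/g$. By convexity, $gP+g'P=(g+g')P$.

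To apply (T2), we will split set systems into parts whose members overlap little outside a common core. The argument is a weighted form of the peeling used for sunflowers and spread approximations (Erdős and Rado, 1960; Kupavskii and Zakharov, 2024).

**Lemma 1** *Let $j$ and $\rho$ be positive integers. Let $\xi$ give weights in $[0,1]$ to the $j$-subsets of $N$, with total at most $\rho^j$. Then $\xi$ is a sum of nonnegative weightings, called pieces, each with a core $Q$ of size less than $j$, such that:*

1. *All sets of positive weight in a piece contain its core $Q$. For every $I\supseteq Q$, the sets containing $I$ have total weight at most $\rho^{j-|I|}$ in the piece.*
2. *The sum of $\rho^{j-|Q|}$ over the pieces is at most $2\rho^j$.*

*If $\xi$ takes only the values 0 and 1, then so do the pieces.*

**Proof.** Go through $i=j-1,\dots,1$. While the sets containing some $i$-set $Q$ have remaining weight at least $\rho^{j-i}$, remove exactly this much weight from them, and call it a piece with core $Q$. In the 0/1 case remove whole sets. What remains at the end is one piece with empty core.

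For $I=Q$, the bound in (1) holds by construction. For $|Q|<|I|<j$, it holds because stage $|I|$ had ended when the piece was formed. For $|I|=j$, it holds because weights are at most 1. In (2), the pieces with nonempty cores contribute their total weight, and the last piece contributes $\rho^j$. □

### 2.3 Problem Statement

A *relaxation* is a set containing $P$ and given in the form
$$R=\{z\in P_{\rm dag}:\ Bz+Cy\le b\text{ for some }y\in Y\},\tag{1}$$
where $Y\subseteq\mathbb R^D$ is any convex set. The $M$ rows of $Bz+Cy\le b$ are the *linking inequalities*. Their coefficients are arbitrary real numbers. The *complexity* of the relaxation is $(D+1)\log_n\max(M,n)$, and its *gap* is
$$\sup_{w\ge0,\ w\ne0}\ \frac{\sup_{z\in R}w\cdot z}{\max_{z\in P}w\cdot z}.$$
The gap is at least 1, and it is at most $g$ if $R\subseteq gP$.

**Problem 1** *Given $n$ and $s\ge1$, determine the smallest gap of a relaxation of complexity at most $s$.*

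Take any linear program with $D$ auxiliary variables and $M$ inequalities whose projection contains $P$. Intersecting the projection with $P_{\rm dag}$ gives a set of the form (1) and cannot increase the gap. Thus our lower bounds apply to ordinary linear programs.

The model also accommodates the exponentially many constraints of Parviainen et al. (2014). Their cluster constraints are valid for $P_{\rm dag}$, and their constraints on the auxiliary graph define $Y$. Only the $O(n^{k+1})$ inequalities $z_{Sv}\le y_{ij}+y_{ji}$ are linking. So their relaxation has complexity $O(n^2)$, as does that of Nie et al. (2014).

## 3 BOUNDING THE GAP FROM BELOW

We first replace a relaxation by a short list of tests. We then construct a random point that lies far outside $P$ but passes each test with very high probability.

Call a vector $a\ge0$ *valid* if $a\cdot z\le1$ for all $z\in P$. The next lemma extends the facet count of Conforti et al. (2020) to an arbitrary convex set $Y$.

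**Lemma 2** *If $R$ has complexity at most $s$, there is a set $\mathcal A$ of at most $n^{(k+4)s}$ valid vectors with the following property. Every $z\in P_{\rm dag}$ satisfying $a\cdot z\le1/2$ for all $a\in\mathcal A$ belongs to $R$.*

**Proof.** Let $z\in P_{\rm dag}\setminus R$. The $M$ convex sets $\{y\in Y:B_iz+C_iy\le b_i\}$ have no common point. By Helly's theorem, this is already true for a set $I$ of at most $D+1$ rows.

Let $B_I$ consist of these rows. Then $B_Iz\notin B_IP$. Indeed, if $B_Iz=B_Iz'$ with $z'\in P$, the vector $y$ witnessing $z'\in R$ would satisfy these rows for $z$ too. Separating $B_Iz$ from the polytope $B_IP$ gives a vector $a'=\lambda^{\mathsf T}B_I$ with
$$a'\cdot z>\max_{z'\in P}a'\cdot z'\ge0 .$$
If the maximum were 0, then $a'\le0$, since $P$ contains the unit vectors. This contradicts $a'\cdot z>0$. So we may scale the maximum to 1, and then all entries of $a'$ are at most 1.

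Put $a_{Sv}=\lfloor2n(a'_{Sv})_+\rfloor/(2n)$. This vector is valid because $P$ is down-closed. Moreover, $a\cdot z\ge a'\cdot z-|z|/(2n)>1/2$. Let $\mathcal A$ consist of all vectors obtained in this way.

There are at most $M^{D+1}\le n^s$ choices of $I$. Given $I$, the vector $a$ is determined by which of the inequalities $a'_{Sv}\ge i/(2n)$, $1\le i\le2n$, hold. These are $h\le2n^{k+2}$ halfspaces in the space of $\lambda$, which has dimension at most $D+1$. They produce at most
$$\sum_{i\le D+1}\binom hi\le(h+1)^{D+1}\le n^{(k+3)s}$$
membership patterns. □

We now describe the hard instance. Set
$$r=\big\lceil(4k(k+5)s)^{1/k}\big\rceil,\qquad L=r^{k-1},\qquad \nu=\lfloor n/2\rfloor,\qquad m=\big\lceil(\nu L)^{1/k}\big\rceil,$$
and let $\beta=4^{k+2}$ and $\gamma=2(k+\beta)$. For the next three lemmas, assume $r\le\nu/(4k^2)$. Then
$$r\le m\le\nu/k,\qquad \nu L\le m^k\le2^k\nu L,\qquad m\ge n^{1/(2k)}.$$

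Choose a set $V$ of $\nu$ nodes. Outside $V$, choose $k$ disjoint groups of $m$ nodes, called *hubs*. A *transversal* consists of one hub from each group. Assign each transversal $S$ to a node $\sigma(S)\in V$, uniformly and independently.

Call $S$ *good* if, for every $Q\subsetneq S$, at most $\beta r^{k-1-|Q|}$ transversals contain $Q$ and are assigned to $\sigma(S)$.

**Lemma 3** *With probability at least $3/4$, at least half of the transversals are good.*

**Proof.** Fix $Q\subsetneq S$. The expected number of transversals $S'\supseteq Q$ with $\sigma(S')=\sigma(S)$ is at most
$$1+m^{k-|Q|}/\nu\le1+2^kL/m^{|Q|}\le2^{k+1}r^{k-1-|Q|}.$$
By Markov's inequality and a union bound over $Q$, the set $S$ fails to be good with probability at most $2^{2k+1}/\beta=1/8$. Now apply Markov's inequality to the number of such sets. □

The next lemma says that a valid vector cannot concentrate its weight on a few good transversals.

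**Lemma 4** *For every $\sigma$, every valid $a$ and every set $H$ of at most $r^k$ good transversals,*
$$\sum_{S\in H}a_{S\sigma(S)}\le\gamma L.$$

**Proof.** Apply Lemma 1 to the indicator of $H$, with $j=k$ and $\rho=r$. Consider a piece with core $Q$, and put $t=r^{k-1-|Q|}$. Say that two of its sets *conflict* if they share a hub outside $Q$ or are assigned to the same node.

Each hub outside $Q$ lies in at most $t$ sets of the piece. By goodness, at most $\beta t$ sets of the piece are assigned to any one node. So each set conflicts with fewer than $(k+\beta)t$ others, and greedy coloring divides the piece into at most $(k+\beta)t$ classes without conflicts.

By (T2), the families $(S,\sigma(S))$ of one class form a feasible network. Hence each class contributes at most 1 to the sum. By part (2) of Lemma 1, there are at most $2(k+\beta)r^{k-1}=\gamma L$ classes in all. □

We also need to know that a valid vector is very small on average once a threshold is subtracted at each node.

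**Lemma 5** *For every valid $a$, there are numbers $\alpha_v\ge0$, $v\in V$, such that $\sum_v\alpha_v\le1$ and*
$$\sum_{S\text{ transversal}}\ \sum_{v\in V}(a_{Sv}-\alpha_v)_+\le(k+1)\,m^{k-1/2}.$$

**Proof.** For a collection $\mathcal C$ of disjoint transversals, put $\alpha_v=\max_{S\in\mathcal C}a_{Sv}$, with $\alpha_v=0$ if $\mathcal C$ is empty. Giving each $v\in V$ its best parent set in $\mathcal C$ yields a feasible network by (T2). So $\sum_v\alpha_v\le1$.

Start with $\mathcal C$ empty. While some transversal $S$ is disjoint from all members of $\mathcal C$ and has $\sum_v(a_{Sv}-\alpha_v)_+>m^{-1/2}$, add it to $\mathcal C$. Each step raises $\sum_v\alpha_v$ by more than $m^{-1/2}$, so we stop with $|\mathcal C|\le\sqrt m$.

At most $km^{k-1/2}$ transversals meet a member of $\mathcal C$, and each contributes at most $\sum_va_{Sv}\le1$. Every other transversal contributes at most $m^{-1/2}$. □

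These lemmas combine to give the lower bound.

**Theorem 1** *For fixed $k\ge2$, every relaxation of complexity at most $s$ has gap $\Omega\big((n^k/s)^{(k-1)/k^2}\big)$.*

**Proof.** If $r>\nu/(4k^2)$, then $n^k/s=O(1)$ and the claim holds because the gap is at least 1. Otherwise, use the instance above. Put $z_{S\sigma(S)}=1/(6\gamma L)$ for each good $S$, and let all other entries be 0.

Goodness with $Q=\emptyset$ shows that each node receives at most $\beta L$ good transversals, so $z\in\Delta$. Let the nodes of $V$ choose their parent sets independently according to $z$. All arcs then go from hubs to $V$, so the result is a DAG. Hence $z\in P_{\rm dag}$.

Fix a vector $a$ in the set $\mathcal A$ of Lemma 2, and take $\alpha$ from Lemma 5. Neither depends on $\sigma$. For every transversal $S$, define
$$\delta_S=(a_{S\sigma(S)}-\alpha_{\sigma(S)})_+,\qquad X_S=\min(1,r\delta_S/\gamma).$$
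The $X_S$ are independent and lie in $[0,1]$. Their sum $X$ satisfies
$$\mathbb EX\le\frac r\gamma\cdot\frac{(k+1)m^{k-1/2}}{\nu}\le\frac{(k+1)2^k}{\gamma}\cdot\frac{r^k}{\sqrt m}\le\frac{r^k}{e\sqrt m}.$$
The Chernoff bound $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ gives
$$\Pr(X\ge r^k)\le m^{-r^k/2}\le n^{-(k+5)s}.$$

Suppose $X<r^k$. We bound the sum of $a_{S\sigma(S)}\le\alpha_{\sigma(S)}+\delta_S$ over the good transversals in three parts.

- The terms $\alpha_{\sigma(S)}$ sum to at most $\beta L\le\gamma L$.
- Fewer than $r^k$ sets have $X_S=1$. By Lemma 4, their terms $\delta_S$ sum to at most $\gamma L$.
- All other sets have $\delta_S=\gamma X_S/r$. These terms sum to at most $\gamma L$.

Hence $a\cdot z\le1/2$.

By a union bound, this holds for all $a\in\mathcal A$ with probability at least $1-n^{-s}$. By Lemmas 2 and 3, we can therefore fix $\sigma$ so that $z\in R$ and at least half of the transversals are good.

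Let $w_{Sv}=1$ if $S$ is a transversal with $\sigma(S)=v$, and $w_{Sv}=0$ otherwise. Then $w\cdot z\ge m^k/(12\gamma L)\ge\nu/(12\gamma)$. In a feasible network, the families of gain 1 have distinct parent sets, and these are $k$-cliques on the $km$ hubs. By (T1), the optimal gain is at most $k^2m$. The gap is thus at least
$$\frac{\nu}{12\gamma k^2m}\ge\frac{(\nu/r)^{1-1/k}}{24\gamma k^2}.$$
Since $r=O(s^{1/k})$, the theorem follows. □

## 4 MATCHING LINEAR PROGRAMS

We first give a program with bounded gap. Small versions of it then supply cutting planes that match Theorem 1 at every complexity.

### 4.1 A Program with Clique Variables

A *complex* is a collection $\mathcal T$ of node sets of size at most $k$ that contains $\emptyset$ and is closed under taking subsets. Introduce nonnegative variables $x_Q$ for $Q\in\mathcal T$ and $x_{Q,u}$ for $u\in Q\in\mathcal T$. We impose $x_\emptyset=1$ and
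$$x_Q=\sum_{u\in Q}x_{Q,u}\qquad\forall Q\in\mathcal T\setminus\{\emptyset\},\tag{2}$$
$$x_Q\le x_{Q\setminus\{u\}}\qquad\forall Q\in\mathcal T,\ u\in Q,\tag{3}$$
$$\sum_{T\in\mathcal T:\,T\supseteq Q\cup\{u\}}x_{T,u}\le2^kx_Q\qquad\forall Q\in\mathcal T,\ u\in N\setminus Q,\tag{4}$$
$$\sum_{S\supseteq Q}z_{Sv}\le x_Q\qquad\forall Q\in\mathcal T,\ v\in N.\tag{5}$$
Let $R(\mathcal T)$ be the set of $z\ge0$ for which these constraints have a solution. It is a down-closed subset of $\Delta$.

It also contains $P$. Given a feasible network, fix an order as in (T1). Let $x_Q$ indicate that $Q$ is a clique of the moralized graph. Let $x_{Q,u}$ indicate that, in addition, $u$ is the first node of $Q$. Constraints (2), (3) and (5) are immediate. Constraint (4) holds because $u$ is first in at most $2^k$ cliques, and because subsets of cliques are cliques.

The following rounding adapts the level-by-level construction of "windmills" by Karger and Srebro (2001). We allow parent sets outside $\mathcal T$, as this will be needed in Section 4.2.

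**Lemma 6** *Let $x\ge0$ satisfy $x_\emptyset=1$ and (2)–(4), and let $z\ge0$. Suppose that each parent set $S$ has a kernel $\kappa(S)\in\mathcal T$ with $\kappa(S)\subseteq S$. Give the family $(S,v)$ the label $(S\cup\{v\})\setminus\kappa(S)$. Suppose that for all $Q\in\mathcal T$ and $u\in N$,*
$$\sum\{z_{Sv}:\ \kappa(S)\supseteq Q\text{ and the label of }(S,v)\text{ contains }u\}\le2^{k+1}x_Q.\tag{6}$$
*Then $z\in c_1P$ for a constant $c_1\ge1$.*

**Proof.** We build a rooted tree of weighted, labeled *items*. The root is the set $\emptyset$, with weight 1 and empty label.

- For each nonempty $Q\in\mathcal T$ with $x_Q>0$, choose $u\in Q$ maximizing $x_{Q,u}$. Hang $Q$ below $Q\setminus\{u\}$, with label $\{u\}$ and weight $x_Q$. By (2), $x_Q\le kx_{Q,u}$.
- Hang each family with $z_{Sv}>0$ below $\kappa(S)$, with its label and with weight $z_{Sv}$.

By (3) and (6), the required upper items have positive weight. The labels on the path from the root to $(S,v)$ partition $S\cup\{v\}$. By (4) and (6), the items strictly below a set $Q$ whose labels contain a given node have total weight at most $(k+2)2^kx_Q$.

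Let $\varepsilon=1/\big((k+1)^2(k+2)2^{k+1}\big)$. Keep each edge of the tree independently, with probability $\varepsilon$ times the weight of its lower end divided by the weight of its upper end. This is at most 1 by (3) and (6). An item is *reached* if its whole path to the root is kept. *Select* a family $(S,v)$ if it is reached and no reached item off its path has a label meeting $S\cup\{v\}$.

The paths of the selected families form a subtree with pairwise disjoint labels. So a node $v$ with a selected family has only one, and is not a parent in any other. The selected families therefore form a network. Give each item of the subtree the union of the labels on its path as a bag. This is a tree decomposition with bags of size at most $k+1$, so the network is feasible.

A family $(S,v)$ is reached with probability at least $\varepsilon^{k+1}z_{Sv}$. Condition on this event. An item whose path branches off from that of $(S,v)$ at the set $Q$ is then reached with probability at most $\varepsilon/x_Q$ times its weight. There are at most $k+1$ choices of $Q$ and at most $k+1$ nodes in $S\cup\{v\}$. So selection fails with conditional probability at most $\varepsilon(k+1)^2(k+2)2^k=1/2$. We may take $c_1=2\varepsilon^{-k-1}$. □

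**Theorem 2** *For fixed $k\ge2$, there is a linear program with $O(n^k)$ auxiliary variables and $O(n^{k+1})$ inequalities whose projection contains $P$ and has gap $O(1)$. Every linear program with $n^{O(1)}$ inequalities whose projection contains $P$ and has gap $O(1)$ uses $\Omega(n^k)$ auxiliary variables.*

**Proof.** Let $\mathcal T$ consist of all sets of size at most $k$, and let $\kappa(S)=S$. Then (5) implies (6), so $R(\mathcal T)\subseteq c_1P$. For the second claim, a program with $D$ auxiliary variables and $n^{O(1)}$ inequalities has complexity $O(D+1)$. Apply Theorem 1. □

### 4.2 Cutting Planes

For an integer $1\le r\le n$, let $R_r$ be the intersection of the sets $R(\mathcal T)$ over all complexes with at most $2^kr^k$ members. This set is down-closed, and $P\subseteq R_r\subseteq\Delta$. It resembles the sparse closures of Dey et al. (2015), except that each inequality is derived from few cliques and may involve many variables.

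We first show that $R_r$ is accurate on points of small mass.

**Lemma 7** *If $z\in R_r$ and $|z|\le r$, then $z\in c_1P$.*

**Proof.** For $Q\ne\emptyset$, let $d(Q)$ be the sum of $z_{Sv}$ over all families with $S\supseteq Q$. Put $d(\emptyset)=r$. A parent set has at most $2^k-1$ nonempty subsets, so
$$\sum_{T\supseteq Q}d(T)\le2^kd(Q)\qquad\text{for every }Q.\tag{7}$$
Hence $\mathcal T=\{Q:d(Q)\ge r^{1-k}\}$ is a complex with at most $2^kr^k$ members.

Let $x'$ witness $z\in R(\mathcal T)$. We construct a second solution $x''$ of (2)–(4). Consider the random network that consists of the single family $(S,v)$ with probability $z_{Sv}/r$, and is empty otherwise. Let $x''$ be the expectation of its clique variables. Then $x''_Q\ge d(Q)/r$ for all $Q\in\mathcal T$. Put $x=(x'+x'')/2$.

Let $\kappa(S)$ be a subset $T\subseteq S$ maximizing $d(T)r^{|T|}$. Comparison with $\emptyset$ shows that $T\in\mathcal T$. Comparison with $T\cup\{u\}$ shows that $d(T\cup\{u\})\le d(T)/r$ for all $u\in S\setminus T$. Consequently, for any $T$ and $u$, the families with $\kappa(S)=T$ and $u\in S\setminus T$ have mass at most $d(T)/r$.

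We verify (6). The families with $v=u$ contribute at most $x'_Q$, by (5). By (7), the others contribute at most
$$\sum_{T\supseteq Q}d(T)/r\le2^kd(Q)/r\le2^kx''_Q .$$
The total is at most $2^{k+1}x_Q$, so Lemma 6 applies. □

Next we pass from small mass to arbitrary mass by coloring the nodes at random.

**Lemma 8** *Let $1\le r\le n$, and let $Z\subseteq\Delta$ be down-closed. If all points of $Z$ with mass at most $r$ lie in $c_1P$, then $Z\subseteq c_2(n/r)^{1-1/k}P$ for a constant $c_2$.*

**Proof.** Let $z\in Z$. At the cost of a factor $k$, we may assume that all parent sets in its support have the same size $j$. Put
$$\xi(S)=\min\Big(1,\frac1r\sum_vz_{Sv}\Big),\qquad\rho=\big\lceil(n/r)^{1/j}\big\rceil.$$
The total weight of $\xi$ is at most $n/r\le\rho^j$. For a weighting $0\le\eta\le\xi$, define $z^\eta_{Sv}=z_{Sv}\,\eta(S)/\xi(S)$, with value 0 if $\xi(S)=0$.

*Step 1. If $\eta$ has total weight at most $2^{k+1}$, then $z^\eta\in cP$, where $c=2^{k+1}(c_1+1)$.*

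On a set $S$ with $\xi(S)<1$, the vector $z^\eta$ has mass $r\eta(S)$. So its restriction to these sets, divided by $2^{k+1}$, is a point of $Z$ with mass at most $r$. It therefore lies in $c_1P$.

The restriction of $z$ to a single parent set $S$ lies in $P$, since by (T2) all nodes outside $S$ can use $S$ at once. So the restriction of $z^\eta$ to the sets with $\xi(S)=1$ lies in $2^{k+1}P$. Adding the two parts proves the step.

Now apply Lemma 1 to $\xi$, and fix a piece $\eta$ with core $Q$. Color the nodes outside $Q$ independently. Use color 0 with probability $1/2$, and each of the colors $1,\dots,\rho$ with probability $1/(2\rho)$. For $i\ge1$, let $\eta_i$ be the restriction of $\eta$ to the sets $S$ for which all of $S\setminus Q$ has color $i$. If $\eta_i$ has total weight at most $2^{k+1}$, let $z^i$ be the restriction of $z^{\eta_i}$ to the families $(S,v)$ in which $v$ has color 0. Otherwise let $z^i=0$.

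*Step 2. For every coloring, $\sum_iz^i\in4cP$.*

By Step 1, we can draw independent feasible networks with means $z^i/(2c)$. Take all their families, and discard those of every node that has received more than one. Since $\sum_iz^i\le z\in\Delta$, a drawn family survives with probability at least $1/2$.

Nodes of color 0 are never parents, and no other node has parents, so the result is acyclic. Surviving families from different networks share exactly the nodes of $Q$. By (T2), the result is feasible. Its mean is at least $\sum_iz^i/(4c)$.

*Step 3. Averaging over colorings.*

Fix a family $(S,v)$ in the support of $z^\eta$ and a color $i\ge1$. With probability $\frac12(2\rho)^{-(j-|Q|)}$, all of $S\setminus Q$ has color $i$ and $v$ has color 0. Condition on this event.

A set $S'$ of the piece with $S'\cap S=I$ then contributes to $\eta_i$ with probability at most $\rho^{-(j-|I|)}$. By part (1) of Lemma 1, each choice of $I$ adds at most 1 to the expected weight of $\eta_i$. This expectation is thus at most $2^k$, and the weight is at most $2^{k+1}$ with probability at least $1/2$. Summing over the $\rho$ colors gives
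$$\mathbb E\sum_iz^i\ \ge\ 2^{-k-2}\rho^{-(j-|Q|-1)}z^\eta .$$
By Step 2, $z^\eta\in2^{k+4}c\,\rho^{j-|Q|-1}P$.

Finally, add the pieces. Part (2) of Lemma 1 gives $z\in2^{k+5}c\,\rho^{j-1}P$, and $\rho^{j-1}\le2^k(n/r)^{1-1/k}$. □

We can now solve Problem 1.

**Theorem 3** *For fixed $k\ge2$ and all $1\le s\le n^k$, the smallest gap of a relaxation of complexity at most $s$ is*
$$\Theta\big((n^k/s)^{(k-1)/k^2}\big).$$
*This order is attained without auxiliary variables, by adding at most $n^s$ inequalities to those defining $\Delta$.*

**Proof.** The lower bound is Theorem 1.

For the upper bound, consider a system $Bz+Cx\le b$ with $M$ rows and $D$ auxiliary variables. Its projection is described by one inequality for each extreme ray of the cone $\{\lambda\ge0:\lambda^{\mathsf T}C=0\}$. Such a ray has at most $D+1$ nonzero entries and is determined by their positions. So $M^{D+1}$ inequalities suffice.

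Each system in the definition of $R_r$ has $O(r^k)$ auxiliary variables and $n^{O(1)}$ rows, and there are $n^{O(r^k)}$ systems. Hence $R_r$ is described by at most $n^{c_3r^k}$ inequalities, for a constant $c_3\ge1$.

If $s\ge c_3$, take $r=\lfloor(s/c_3)^{1/k}\rfloor$. By Lemmas 7 and 8, $R_r\subseteq c_2(n/r)^{1-1/k}P$, which is the claimed bound. If $s<c_3$, apply Lemma 8 with $Z=\Delta$ and $r=1$. Its hypothesis holds because every nonnegative vector of mass at most 1 lies in $P$. In both cases, intersecting with $P_{\rm dag}$ gives a relaxation of complexity at most $s$. □

## 5 CONSEQUENCES FOR SOLVING THE ILP

### 5.1 Branch-and-Cut

A solver improves the initial bound by branching. We show that this can be very slow for the program of Parviainen et al. (2014).

Their variables $y_{ij}$ encode a directed graph on $N$ and $k$ extra *roots*. The roots form a fixed transitive tournament and have no arcs to $N$. We need only the following sufficient condition, which is immediate from their constraints. A network $z$ and an acyclic graph $y$ form a *solution* if every node of $N$ points to exactly $k$ pairwise adjacent nodes, and the skeleton of $y$ on $N$ is a $k$-tree containing the moralized graph of $z$. Here a *$k$-tree* is built from a $(k+1)$-clique by repeatedly joining a new node to a $k$-clique.

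A *search tree* is a binary tree in which each branching fixes one variable $y_{ij}$ or $z_{Sv}$ to 0 on one side and to 1 on the other. Variables for empty parent sets may also be used. Call a point $(z,y)$ *admissible* at a leaf if both of the following hold.

**(a)** The vector $z$ is a convex combination of networks that obey the fixings of $z$-variables at the leaf.

**(b)** For each node $v$, the vector $((z_{Sv})_S,y)$ is the projection of a convex combination of solutions that obey all fixings at the leaf.

An admissible point satisfies the linear constraints of the program and every cut for acyclicity. It also satisfies every locally valid cut that involves only $y$ and the parent sets of one node. A solver using such cuts cannot certify a bound below the gain of that point.

The proof below uses an adversary in the style of Pudlák and Impagliazzo (2000).

**Theorem 4** *Let $k\ge3$, and let $m>k$ be a prime with $n^{1/(k-1)}\le m\le n/(4k)$. There are gains in $\{0,1\}$ for which every feasible network has gain at most $k^2m$, while every search tree with at most $2^{m/(2k+2)}$ leaves has a leaf with an admissible point of gain at least $n/4$.*

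**Proof.** *The instance.* Divide $N$ into three parts:

- base nodes $q_1,\dots,q_{k+1}$, where $q_i$ has color $i$;
- hubs $(i,x)$ of color $i$, for $1\le i\le k$ and $x\in\mathbb Z_m$;
- the set $V$ of remaining nodes, of color $k+1$.

The line spanned by $(1,2,\dots,k)$ has $m^{k-1}\ge|V|$ cosets in $\mathbb Z_m^k$. Choose vectors $p^v$, $v\in V$, from distinct cosets. The *options* of $v$ are the sets
$$S(v,t)=\{(i,p^v_i+it):1\le i\le k\},\qquad t\in\mathbb Z_m.$$
Give gain 1 to the families $(S(v,t),v)$ and gain 0 to all others. The sets $S(v,t)$ are all distinct, so (T1) bounds the optimum by $k^2m$. Each hub lies in exactly one option of each $v$.

*A supply of solutions.* A *configuration* gives each non-base node $u$ either no predecessor or a non-base predecessor of smaller color. The *chain* of $u$ consists of $u$ and its iterated predecessors. It has at most $k+1$ nodes.

For each color $i$ other than its own, let $u$ point to the node of color $i$ in its chain, or to $q_i$ if there is none. Let $q_i$ point to $q_1,\dots,q_{i-1}$ and to the last $k-i+1$ roots. This graph is acyclic, and every node of $N$ points to a $k$-clique. Starting from the base and adding nodes by increasing color shows that its skeleton on $N$ is a $k$-tree.

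Give $v\in V$ the rest of its chain as its parent set if this is an option of $v$. Leave all other parent sets empty. We obtain a solution. Every variable is either the same in all configurations or determined by the chain of one node.

*Choosing a leaf.* We descend the search tree while maintaining a set $\Phi$ of *frozen* nodes, initially empty. Frozen nodes have fixed chains, contained in $\Phi$. The other non-base nodes are *free*. A configuration is *live* if it respects the fixed chains and no free node has a frozen predecessor. We ensure that all live configurations obey the fixings made so far.

If the branching variable has the same value in all live configurations, follow that value. Otherwise move to a side with at most half of the leaves. The variable is then determined by the chain of a free node. Take a live configuration giving the required value, and freeze that chain. The new live configurations were all live before, and they all give the required value.

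The second case occurs at most $m/(2k+2)$ times. So we reach a leaf with $|\Phi|\le m/2$. The number of free nodes in $V$ is then at least $n-(k+1)m-m/2\ge n/2$.

*An admissible point.* For each free $v\in V$, define a random live configuration $\mu_v$. Choose $t\in\mathbb Z_m$ uniformly, and put the hub $(i,x)$ in *block* $x-p^v_i-it\in\mathbb Z_m$. Put $v$ in block 0, and put every other free node of $V$ in an independent uniformly random block. Let the chain of a free node consist of itself and the free hubs of smaller color in its block.

A free node shares its block with a given free hub of smaller color with probability exactly $1/m$. For two hubs, and for $v$ and a hub, this holds because $m$ is a prime greater than $k$. The variables for arcs from a free node to the base are affine functions of those for its arcs to free hubs. All remaining $y$-variables are constant on live configurations. Hence $y$ has the same mean $\bar y$ under every $\mu_v$.

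For free $v\in V$, let $(\bar z_{Sv})_S$ be the mean of $(z_{Sv})_S$ under $\mu_v$. Every other node has the same parent set in all live configurations, and we use that value in $\bar z$. Then $(\bar z,\bar y)$ satisfies (b). It satisfies (a) because the nodes can draw their parent sets independently, and all arcs go from hubs to $V$.

Under $\mu_v$, the node $v$ receives $S(v,t)$ unless this set contains a frozen hub, which happens for at most $m/2$ values of $t$. So each free node of $V$ contributes at least $1/2$ to the gain of $\bar z$. The total is at least $n/4$. □

Let $n$ be large and let $1\le g\le n^{1-1/(k-1)}/(10k^2)$. By Bertrand's postulate, we can choose $m$ between $n/(10k^2g)$ and $n/(5k^2g)$. Then $g$ times the optimum is at most $n/5$. So certifying a factor $g$ with these cuts and branchings takes $2^{\Omega(n/g)}$ leaves. In particular, before any branching this program has gap $\Omega(n^{1-1/(k-1)})$.

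### 5.2 Scores from Data

Our hard gains were specified directly. The parity construction of Srebro (2001) turns them into scores of data sets, and we include a short version of it.

**Lemma 9** *For fixed $k$, the lower bounds of Theorems 1 and 4 hold, after a common rescaling of the gains, for the log-likelihood scores of binary data sets of size polynomial in $n$.*

**Proof.** Let $\mathcal H$ consist of the sets $S\cup\{v\}$ with $w_{Sv}=1$. For each such set, choose vectors $g_u\in\mathbb F_2^\ell$, $u\ne v$, of which any $2k$ or fewer are linearly independent. A greedy choice works with $2^\ell=O(n^{2k})$. Put $g_v=\sum_{u\in S}g_u$. Then $S\cup\{v\}$ is the only nonempty set of at most $k+1$ nodes whose vectors sum to zero. Add the rows $(g_u\cdot t)_{u\in N}$, $t\in\mathbb F_2^\ell$, to the data, using the same $\ell$ for all members of $\mathcal H$.

In the pooled data, every set of at most $k+1$ variables is uniformly distributed, except that the members of $\mathcal H$ all have the same nonzero parity bias. The log-likelihood gain of a family is the sample size times an empirical mutual information. It is therefore a fixed positive number if $S\cup\{v\}\in\mathcal H$, and zero otherwise. Rescale this number to 1.

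The new gains are at least $w$, so our fractional points lose no gain. In a DAG, distinct families give distinct sets $S\cup\{v\}$. Distinct members of $\mathcal H$ contain distinct $k$-sets of hubs. So (T1) still bounds the optimum by $k^2m$. □

If every row is repeated $t$ times, the likelihood gains are multiplied by $t$. The BIC and BDeu scores, with a fixed prior, differ from the log-likelihood by $O(\log t)$ as $t\to\infty$. For large $t$, they therefore give the same lower bounds on the ratio, up to a factor arbitrarily close to 1.

## 6 DISCUSSION

We have determined, for fixed $k$, the best gap of a score-independent relaxation as a function of its complexity. For $k\ge3$, no improvement in the description of an auxiliary graph can give a bounded gap while the number of linking inequalities stays polynomial. Variables for cliques do give one, and $\Theta(n^k)$ is the right number of auxiliary variables.

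These are worst-case results about the gain over the empty network. The percentage gaps reported by Parviainen et al. (2014) divide by the total score, and they can be small even when our ratio is large. Our constant $c_1$ is $2^{O(k^2)}$, and we have not tested whether constraints (2)–(5) help in practice.

Two questions remain open. First, for unbounded $s$, our description of the relaxation in Theorem 3 uses superpolynomially many inequalities. We do not know whether a polynomial-size program with $s$ auxiliary variables can match it for intermediate values of $s$. Second, Theorem 4 concerns one program, branching on variables, and two broad classes of cuts. It would be interesting to prove a branching bound for all programs whose relaxations have complexity $o(n^k)$.
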